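# No-Regret Caching with Sampled Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache sees all its hits, but it may learn the identity of only a fraction $p$ of its misses. For a cache of size $C$ and $T$ requests, the best published regret bound that does not depend on the catalog size is $O(\sqrt{CT}/p)$, and the optimal dependence on $p$ has remained open. We determine it for large catalogs. Against oblivious request sequences, the minimax regret is $\Theta(\min\{T,\sqrt{CT}+C/p\})$, provided that $C$ is at least polylogarithmic in $T$. Misses can therefore be sampled at rate $\sqrt{C/T}$ at the cost of a constant factor. Against adaptive requests, the minimax regret is $\Theta(\min\{T,\sqrt{CT\ln(2/p)}+C/p\})$ for every $C$. We also obtain the long-horizon rates when only hits are observed.

## I. Introduction

Online learning provides caching policies whose guarantees require no statistical model of the requests. Their performance is measured by the *regret*, the number of additional misses with respect to the best static cache. When every request is observed, the optimal regret is $\Theta(\sqrt{CT})$, independently of the catalog size $N$ [3], [4].

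Full observation is expensive. Ben Mazziane et al. [1] showed that an online policy can run on unbiased estimates built from sampled requests. Their policy, NFPL, samples hits and misses alike and has regret $O(\sqrt{CT}/p)$ at sampling rate $p$.

Hits and misses, however, are not equally hard to observe. A hit is served by the cache itself, whereas a miss may be routed elsewhere. This leads to the *miss partial observability* regime defined in [2], in which all hits and a fraction $p$ of the misses are seen. The bound of [2] for this regime is again $O(\sqrt{CT}/p)$, and the only lower bound given there is the full-information one. For $p=0$, stochastic requests are treated in [6]. The adversarial policy of [5] has regret $O(NC\sqrt T)$, as reported in [2].

The case $C=1$, $p=0$ is a bandit problem with sparse gains [7], where the known upper bounds have leading term $\sqrt{T\ln N}$ [8], [9]. Obliviousness of the adversary has recently been exploited for dynamic and switching regret in bandits [10], [11]. None of these results determines how the regret of a cache depends on $p$.

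Our contributions are the following:

- We give an explicit policy with regret $O(\sqrt{CT\ln(2/p)}+C/p)$, even against adaptive requests.
- We prove that the regret is $O(\sqrt{CT}+C/p)$ against oblivious requests when $C\ge c_*\ln^5T$, for an absolute constant $c_*$. This is our main result.
- We prove matching lower bounds in both cases. In particular, the logarithm separates the two adversaries.
- For $p=0$ and long horizons, we obtain the rates $\sqrt{CT\ln(N/C)}$ (adaptive) and $\sqrt{CT}$ (oblivious, under the same condition on $C$).

Section II describes the model. Section III contains the upper bounds and Section IV the lower bounds. Section V concludes.

## II. System Description and Background

### A. Caching Problem: Model and Notation

We assume $N\ge4C$ and $T\ge3$.

**Requests.** One file is requested in each slot $t\le T$. The request vector is $r_t=e_i$ if this file is $i$.

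**Cache state.** Before slot $t$, the policy chooses $x_t$ in
$$\mathcal X=\Big\{x\in[0,1]^N:\ \sum_i x_i=C\Big\}.$$
It stores a random set of $C$ files containing each file $i$ with probability $x_{t,i}$. Systematic sampling produces such a set.

**Observations.** A hit reveals the requested file. A miss reveals it with probability $p$, independently of everything else.

For a set $B$, we write $1_B$ for its indicator vector and $v(B)=\sum_{i\in B}v_i$. Asymptotic notation hides only absolute constants. We set
$$\ell=\ln T,\qquad \kappa=\min\{1/p,\ N/C\}.$$

### B. Caching and Online Learning

The regret of a policy is
$$\sup_{\text{adversary}}\ \max_{|S|=C}\ \mathbb E\sum_{t=1}^T\langle 1_S-x_t,r_t\rangle .$$
An *oblivious* adversary fixes the requests in advance, as in [1], [2]. An *adaptive* adversary may choose $r_t$ after seeing the sets stored before slot $t$. In the adaptive case, this quantity is often called pseudo-regret. We denote the two minimax values by $\mathcal R^{\rm obl}\le\mathcal R^{\rm ad}$.

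### C. Learning from Noisy Estimates

The analysis of NFPL [1] applies a full-information guarantee to a sequence of unbiased estimates. Taking expectations then transfers the guarantee to the true requests.

We apply this principle to estimates whose accuracy the policy controls, since storing a file raises the rate at which that file is observed. We use it for the whole cache in Section III-A and for individual files in Section III-D.

## III. Extending NFPL

### A. Noisy Mirror Descent (NMD)

For $\rho,\eta>0$ and $a\in[0,1]$, let $D$ be the Bregman divergence of
$$\psi(x)=\frac1\rho\sum_i\Big[\frac{(x_i+a)\ln(x_i+a)}{\eta}-2\ln(x_i+a)\Big].$$
This is the hybrid regularizer of [8], shifted by $a$.

**Assumption 1.** The gain vector is $g_t=c\,e_i$ for some file $i$ and some $c\in[0,1]$. Given the past and $g_t$, it is observed with a known probability $o_t\ge\rho(x_{t,i}+a)$.

> **Algorithm 1 (NMD).** Start from $x_1\in\mathcal X$ with all $x_{1,i}\ge C/(2N)$. In each slot, set $\hat g_t=g_t/o_t$ if $g_t$ is observed and $\hat g_t=0$ otherwise. Let $x_{t+1}$ maximize $\langle x,\hat g_t\rangle-D(x,x_t)$ over $\mathcal X$.

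**Lemma 1.** Run NMD on a set $\mathcal T$ of slots, where membership of each slot is decided before it starts. Under Assumption 1, every fixed set $S$ of $C$ files satisfies
$$\mathbb E\sum_{t\in\mathcal T}\langle1_S-x_t,g_t\rangle\le\frac2{\rho\eta}\sum_{i\in S}\ln\frac2{x_{1,i}+a}+\eta\,\mathbb E|\mathcal T|+\frac4\rho\min\Big\{\frac Ca,N\ln3T\Big\}+1 .$$

*Proof.* Let $u=(1-1/T)1_S+x_1/T$. Replacing $1_S$ by $u$ costs at most $1$. The optimality of $x_{t+1}$ gives
$$\langle u-x_t,\hat g_t\rangle\le D(u,x_t)-D(u,x_{t+1})+\max_x\{\langle x-x_t,\hat g_t\rangle-D(x,x_t)\}.$$
Suppose that $ce_i$ is observed. Write $y=x_{t,i}+a$ and $x_i+a=y(1+z)$. The last maximum is at most the maximum over $z$ of
$$\frac{cyz}{o_t}-\frac{y}{\rho\eta}\big[(1+z)\ln(1+z)-z\big]-\frac2\rho\big[z-\ln(1+z)\big].$$
This function is concave, with nonnegative derivative at $0$ and nonpositive derivative at $1$. On $[0,1]$ the first bracket is at least $z^2/4$. The maximum is therefore at most $\rho\eta y/o_t^2\le\eta/o_t$, and its expected contribution is at most $\eta$.

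Since $\hat g_t$ is unbiased, it remains to bound $D(u,x_1)$. Put $\theta_i=(u_i+a)/(x_{1,i}+a)$. Then
$$\rho D(u,x_1)=\frac1\eta\sum_i(u_i+a)\ln\theta_i+2\sum_i(\theta_i-1-\ln\theta_i).$$
Only indices in $S$ contribute positively to the first sum, each by at most $2\ln(2/(x_{1,i}+a))$. In the second sum, an index in $S$ contributes at most $\min\{1/a,2N/C\}$. Any other index contributes at most $\min\{x_{1,i}/a,\ln T\}$. ∎

**Theorem 1 (Regret bound, adaptive requests).** NMD guarantees
$$\mathcal R^{\rm ad}\le4\sqrt{CT\ln(2\kappa)}+8\min\{C/p,\ N\ln3T\}+1 .$$

*Proof.* A request for $i$ is observed with probability $x_{t,i}+p(1-x_{t,i})\ge(x_{t,i}+p)/2$. Apply Lemma 1 with $\rho=1/2$, $a=p$, uniform $x_1$, and $\eta=2\sqrt{C\ln(2\kappa)/T}$. ∎

### B. Testing a Single File

To remove the logarithm, we store a sampled file for as long as its hits pay for the space it occupies. The rule resembles sample-and-hold counting [13]. As in [12], the analysis counts the occasions on which a sampled candidate would survive forever.

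Fix a sequence $(U_t,P_t)\in\{0,1\}\times[0,3]$ of length at most $T$, representing requests and prices. Let $X(t)=\sum_{t'\le t}(U_{t'}-P_{t'})$, and let $X$ be its final value. Before each slot, a rule chooses a storage probability $y_t$. Afterwards it sees $P_t$, and it sees a request with probability $y_t$.

**Lemma 2.** Let $q\in(0,1]$.

(a) Suppose that each request is also *marked* independently with probability $q$, and that marked requests are always seen. Then some rule achieves
$$\mathbb E\sum_ty_t(U_t-P_t)\ge(X-1/q)^+-4q\sum_tU_t .$$

(b) Without such free observations, some rule achieves
$$\mathbb E\sum_ty_t(U_t-P_t)\ge(X-1/q)^+-13q\sum_tU_t-O(\ell^2).$$

*Proof.* (a) The file starts idle, with $y_t=0$. A marked request makes an idle file active from the next slot, with credit $1$. An active file has $y_t=1$ and adds $U_t-P_t$ to its credit. It becomes idle when the credit is nonpositive. Up to any time, the total loss is at most $4$ times the number of marks.

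For each integer $0\le j<X$, let $t_j$ be the last slot with $X(t_j-1)\le j$. These slots are distinct and contain requests. Moreover, $X(t_j)\le j+1$, and $X(t)>j$ for all $t\ge t_j$.

If $t_j$ is marked, the file is therefore active in all later slots, where it earns at least $X-(j+1)$. The first marked index satisfies $\mathbb E[j+1]=1/q$, if we extend the marks by independent coins to the indices $j\ge X$. For those indices $X-(j+1)<0$, so the bound still holds.

(b) Let $\bar U_t$ and $\bar P_t$ be the sums before slot $t$. Give each request a mark coin of bias $q$ and an independent count coin of bias $h_t=\min\{1,600\ell/\bar P_t\}$. Let $\hat U_t$ be the importance-weighted estimate of $\bar U_t$ from the count coins. Use the rule of (a), but accept marks only in slots with $\bar P_t\le4\hat U_t+4$.

When the file is idle, let $y_t$ be the probability that at least one coin in use succeeds. Seeing the request can be coupled with this event, so the rule can be implemented.

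Since $h_t$ is nonincreasing, Bernstein's inequality shows that, with probability at least $1-2T^{-3}$,
$$|\hat U_t-\bar U_t|\le(\bar U_t+\bar P_t)/8\quad\text{for all }t.$$
The complementary event costs $O(1)$. Condition on count coins satisfying these inequalities.

Each slot $t_j$ has $\bar U_{t_j}\ge\bar P_{t_j}-1$ and hence accepts marks, so the argument of (a) applies. Every slot that accepts marks has $\bar P_t\le9\bar U_t+8$. The idle slots therefore cost at most
$$q\Big(9\sum_tU_t+11\Big)+\sum_th_tP_t=9q\sum_tU_t+O(\ell^2).\qquad∎$$

### C. The Layered Policy

**Theorem 2 (Regret bound, oblivious requests).** There is an absolute constant $c_*$ such that, if $C\ge c_*\ln^5T$, then
$$\mathcal R^{\rm obl}=O\big(\sqrt{CT}+\min\{C/p,\ N\ln^3T\}\big).$$

The rest of this section proves the theorem. The game is finite. By the minimax theorem, it suffices to bound the expected regret for every known distribution of request sequences, as in [15]. Fix such a distribution, and let $S$ be an optimal static cache for the realized sequence.

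Lemma 2 requires prices that do not depend on the marks of the tested file. Yet the prices must prevent the tests from overflowing the cache. We order the files at random and let the price of each file depend only on its predecessors. The multiplicative price update comes from random-order packing [14]. One layer of tests recovers a constant fraction of the current regret, and we stack layers in the spirit of online boosting [17].

**Modes.** The *sampled mode* uses $\varepsilon=\min\{p,\sqrt{C/T}\}$. The *hit-only mode* ignores misses and uses $\varepsilon=\sqrt{C/T}$. We prove the bound $O(C/\varepsilon)$ in the first mode and $O(C/\varepsilon+N\ell^3)$ in the second.

The regret never exceeds $T$. We may thus assume $C/\varepsilon<T$, and also $N\le T$ in the hit-only mode. In particular, $T>C$ is large when $c_*$ is large.

**Parameters.** For $m\ge1$, define
$$\omega_m=\frac1{46}\Big(\frac{45}{46}\Big)^{m-1},\qquad\beta_m=\frac{\omega_m}6,\qquad\varepsilon_m=\frac{\varepsilon}{\sqrt{\beta_m}} .$$
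We use the layers $m=1,\dots,\bar m$ for which $\beta_m\ge\varepsilon^2$, so $\bar m=O(\ell)$. Let $c_0=1/(4\sum_{m\ge1}\sqrt{\beta_m})<1$, and set:

| | sampled mode | hit-only mode |
|---|---|---|
| $p_m$ | $c_0\beta_m\varepsilon_m$ | $0$ |
| $\sigma_m$ | $C/(\beta_m\varepsilon_m)$ | $C/(\beta_m\varepsilon_m)+N\ell^2/\beta_m$ |

Both $\varepsilon_mT$ and $\sqrt{CT/\beta_m}$ are at most $\sigma_m$. Moreover, $\sum_m\beta_m\sigma_m$ has the order of the desired bound.

**Labels.** Each slot receives at most one label, independently of the requests and of the past. For each layer $m$:

- the labels *watch*, *learn* and *test* have probability $\beta_m$ each;
- the labels *learn-sample* and *test-sample* have probability $p_m$ each.

A slot with no watch, learn or test label is a *main* slot. This has probability at least $1/2$. Sample labels are given only to main slots whose request is sampled, using a simulated coin of bias $p$ for hits. This is possible because $2\sum_mp_m\le p/2$. A request with a sample label is thus always observed.

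**Information.** Let $\mathcal G^m_t$ contain the following information, available before slot $t$:

- all the data and randomness used by the layers $m'>m$;
- the requests observed under the watch, learn and learn-sample labels of layer $m$, together with these labels.

Thus $\mathcal G^m_t\subseteq\mathcal G^{m-1}_t$, and $\mathcal G^0_t$ contains the data of all layers. Let $A^m_t$ be a set of $C$ files with the largest entries of $\mu^m_t=\mathbb E[r_t\mid\mathcal G^m_t]$. Main slots store $A^0_t$. Watch slots of layer $m$ store $A^m_t$.

For a set $\mathcal T$ of slots, write $\mathrm{Reg}_{\mathcal T}(v)=\mathbb E\sum_{t\in\mathcal T}\langle1_S-v_t,r_t\rangle$. Let $R_m$ be the regret of $1_{A^m_t}$ over all slots, and let $\Delta_m=R_m-R_{m-1}$. By the choice of $A_t^{m-1}$, all $\mathcal G_t^{m-1}$-measurable states $v_t\in\mathcal X$ satisfy
$$\mathbb E\sum_t\langle v_t-1_{A^m_t},r_t\rangle\le\Delta_m.\tag{1}$$
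In particular, $\Delta_m\ge0$.

**Slot types.** Fix a layer. We omit $m$ from $\beta,\sigma,\Delta,\mathcal G,\mu,A$, and we omit $t$ when it is clear. Let
$$K=\lceil4\sqrt{C\ell}\,\rceil,\qquad\delta=\varepsilon_m/K .$$
For large $c_*$,
$$C/(\ell K)\ge\ell+3,\qquad K\ge4\ln(2CT).\tag{2}$$
Let $I$ consist of the $K$ files of $A$ with the smallest $\mu_i$. Let $J$ consist of the $K$ files outside $A$ with the largest $\mu_i$. Put $Q=|S\setminus A|$. A slot is:

- *settled* if $\mathbb E[Q\mid\mathcal G_t]\le C/\ell$;
- *steep* if it is not settled and $\max_I\mu_i-\min_J\mu_i>2\delta$;
- *flat* otherwise.

**Learning.** Two copies of NMD run with $\rho=\beta$ and $a=p_m/\beta$.

- The first copy runs on the settled slots with $\eta=\varepsilon_m$ and gains $r_t$. It starts from the average of the uniform state and $1_A$, taken at the first settled slot.
- The second copy runs on the steep slots with $\eta=\ell\varepsilon_m$ and a uniform start. Its gains are $g_i=(1-\delta/\mu_i)r_i$ for $i\in A\setminus I$, and $g_i=r_i$ otherwise. Note that $\mu_i>2\delta$ on $A\setminus I$.

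Let $x_t$ be the state of the relevant copy, with $x_t=1_A$ in flat slots. Learn slots use $x_t$. With the learn-samples, a request for $i$ is observed with probability $\beta x_{t,i}+p_m$, so Assumption 1 holds.

**Testing.** Draw a uniform permutation $f_1,\dots,f_N$ of the files, and let $n=\lfloor N/2\rfloor$. Each position $k\le n$ runs its own copy of the rule of Lemma 2. Put $w=\beta+p_m$. The sampled mode uses part (a) with $q=p_m/w$, the marks being the test-samples. The hit-only mode uses part (b) with $q=\varepsilon_m$.

Let $\mathcal H^k_t$ be generated by $\mathcal G_t$, by $f_1,\dots,f_{k-1}$, and by the histories of the first $k-1$ rules before slot $t$.

> **Algorithm 2 (tests in a flat slot).** Set $s^1=1/T$. For $k=1,\dots,n$:
>
> 1. Compute $\nu^k=\mathbb E[r_t\mid\mathcal H^k_t]$.
> 2. Choose $B^k\subseteq A$ with $|B^k|\ge K$ that minimizes $\pi^k=(s^k+\nu^k(B^k))/|B^k|$.
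> 3. The slot is *eligible* for $k$ if $f_k\notin A$ and $s^k\le|B^k|$. If so, obtain $y^k$ from the $k$-th rule. Otherwise, that rule skips the slot and $y^k=0$.
> 4. Set $s^{k+1}=s^k\big(1+Ky^k/|B^k|-K/(8n)\big)$.
>
> Output $z=1_A+\sum_ky^k\big(e_{f_k}-1_{B^k}/|B^k|\big)$.

Test slots use $z_t$, where $z_t=1_A$ in slots that are not flat. In an eligible slot, the inputs of the $k$-th rule are
$$U^k=r_{f_k}\mathbf 1\{\text{test or test-sample}\},\qquad P^k=w\,\frac{s^k+r(B^k)\mathbf 1\{\text{watch}\}/\beta}{|B^k|}\le3 .$$
These are unbiased estimates of $w\,r_{f_k}$ and $w\lambda^k$, where
$$\lambda^k=\frac{s^k+r(B^k)}{|B^k|}.$$
The price $\lambda^k$ consists of the displaced hits and a premium.

The state $z$ is feasible. The value $s^k$ increases only when $s^k\le C$, and then it at most doubles, so $s^k\le2C$ for all $k$. For $u\in[0,1]$ and $b\in[0,1/8]$, we have $\ln(1+u-b)\ge u/2-2b$. Hence
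$$\frac K2\sum_k\frac{y^k}{|B^k|}-\frac K4\le\ln\frac{s^{n+1}}{s^1}\le\ln(2CT).$$
By (2), $\sum_ky^k/|B^k|\le1$, and therefore $z\in\mathcal X$.

### D. Regret Analysis

We first bound the error made by replacing requests with their forecasts. The argument is of the posterior-variance type used in [15], [16].

**Lemma 3.** Let $\mathcal H$ be $\mathcal G$ or one of the $\mathcal H^k$, and let $\nu_t=\mathbb E[r_t\mid\mathcal H_t]$. Let $c_t$ be $\mathcal H_t$-measurable and supported on $A_t$.

(a) If $|c_{t,i}|\le1$, then
$$\Big|\mathbb E\sum_t\sum_{i\notin S}c_{t,i}(r_{t,i}-\nu_{t,i})\Big|\le\sigma .$$

(b) If $F$ is an $\mathcal H_1$-measurable set and $\mathbb E\sum_ic_{t,i}^2\nu_{t,i}\le1/C$ for all $t$, then
$$\Big|\mathbb E\sum_t|S\setminus(A_t\cup F)|\,\langle c_t,r_t-\nu_t\rangle\Big|\le2\sigma .$$

*Proof.* Let $V$ be a function of $S$ and $\mathcal H_t$, and put $d_tV=\mathbb E[V\mid\mathcal H_{t+1}]-\mathbb E[V\mid\mathcal H_t]$. The variable $\langle c_t,r_t\rangle\mathbf 1\{\text{watch}\}$ is $\mathcal H_{t+1}$-measurable. The label is independent of $\mathcal H_t$ and of the requests. By Cauchy–Schwarz,
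$$\big|\mathbb E[V\langle c_t,r_t-\nu_t\rangle]\big|=\frac1\beta\big|\mathbb E[d_tV\,\langle c_t,r_t\rangle\mathbf 1\{\text{watch}\}]\big|\le\Big(\frac{\mathbb E(d_tV)^2\;\mathbb E\sum_ic_{t,i}^2\nu_{t,i}}{\beta}\Big)^{1/2}.$$
Orthogonality of martingale increments gives $\sum_{t,i}\mathbb E(d_t\mathbf 1\{i\in S\})^2\le C$.

For (a), apply the display to each coordinate. Summing with Cauchy–Schwarz gives $\sqrt{CT/\beta}\le\sigma$.

For (b), write $|S\setminus(A_t\cup F)|=|S\setminus F|-|S\cap(A_t\setminus F)|$. Both terms satisfy $\sum_t\mathbb E(d_tV)^2\le C^2$: the first is a fixed variable in $[0,C]$, and the second is a sum of at most $C$ of the indicators above. Each term thus contributes at most $\sqrt{CT/\beta}$. ∎

**Lemma 4 (Settled and steep slots).** Let $\mathcal T$ be the set of slots that are not flat. Then
$$\mathrm{Reg}_{\mathcal T}(1_A)\le\mathrm{Reg}_{\mathcal T}\big((1_A+x)/2\big)\le O(\sigma).$$

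*Proof.* The state $x_t$ is $\mathcal G_t$-measurable and $\langle1_A-x,\mu\rangle\ge0$, which gives the first inequality. In both modes, each logarithm in the first term of Lemma 1 is at most $2\ell$, and its last two terms are $O(\sigma)$. We apply that lemma conditionally on the request sequence.

At the first settled slot, the expected sum of these logarithms is at most $C\ln4+2\ell\cdot C/\ell=O(C)$. Hence $x$ has regret $O(\sigma)$ on the settled slots, and so does $1_A$.

In a steep slot,
$$\langle1_S-x,g\rangle=\langle1_S-1_A,r\rangle+\sum_{i\in(A\setminus I)\setminus S}\frac{\delta}{\mu_i}r_i+\langle1_A-x,g\rangle .$$
By Lemma 3(a), we can replace $r_i$ with $\mu_i$ in the middle term at a total cost $\sigma$. That term then has conditional mean at least $\delta(C/\ell-K)$.

Let $h$ be the mass of $x$ outside $A$. Passing from $1_A$ to $x$ moves at least $h-2K$ units from $A\setminus I$ to files outside $A\cup J$. Thus $\langle1_A-x,\mu\rangle\ge2\delta(h-2K)$. The last term therefore has conditional mean at least
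$$\langle1_A-x,\mu\rangle-\delta h\ge\tfrac12\langle1_A-x,\mu\rangle-2K\delta .$$
By Lemma 1, the regret of $(1_A+x)/2$ on the steep slots is at most
$$O(\sigma)+\big[\ell\varepsilon_m-\delta(C/\ell-3K)\big]\,\mathbb E[\text{number of steep slots}].$$
The bracket is nonpositive by (2). ∎

**Lemma 5 (Flat slots).** Let $\mathcal F$ be the set of flat slots. Then
$$\mathrm{Reg}_{\mathcal F}(1_A)\le23\Delta+O(\sigma),\qquad\mathrm{Reg}_{\mathcal F}(z)\le\mathrm{Reg}_{\mathcal F}(1_A)+O(\sigma).$$

*Proof.* All sums over $t$ range over $\mathcal F$. Define the profit of the tests and their average premium level by
$$\Pi=\mathbb E\sum_t\sum_ky^k(r_{f_k}-\lambda^k),\qquad\Sigma=\frac1n\,\mathbb E\sum_t\sum_ks^k .$$

*Step 1: the premiums are earned.* Summing line 4 of Algorithm 2 over $k$ gives
$$\sum_k\frac{y^ks^k}{|B^k|}\ge\frac1{8n}\sum_ks^k-\frac1T .$$
Together with (1), this yields
$$\Delta\ge\mathbb E\sum_t\langle z-1_A,r\rangle\ge\Pi+\Sigma/8-1.\tag{3}$$

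*Step 2: the tests find the missing files.* Fix $k$. Condition on the requests, on the permutation, and on all randomness except the marks and coins of $f_k$. In the sampled mode, this means that test and test-sample are not distinguished in slots where $f_k$ is requested.

The eligible slots and the sequence $(U^k,P^k)$ are then fixed, because $\mathcal H^k$ does not depend on these marks and coins. The marks remain independent with probability $q$. Lemma 2 therefore applies.

We bound $(X-1/q)^+$ from below either by $0$ or by $\mathbf 1\{f_k\in S\}(X-1/q)$. We then sum over $k$, take expectations, and divide by $w$. Since $\mathbb E\sum_{t,k}U^k\le wT$, the error is at most $C/(qw)+13qT$, plus $O(N\ell^2/\beta)$ in the hit-only mode. This is $O(\sigma)$. Unbiasedness of the estimates gives
$$\Pi\ge-O(\sigma),\qquad\Pi\ge\mathbb E\sum_t\sum_k\mathbf 1\{f_k\in S\setminus A\}(r_{f_k}-\lambda^k)-O(\sigma).\tag{4}$$
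The last sum may include the slots with $s^k>|B^k|$, because $\lambda^k>1$ there. The second claim of the lemma follows from (3) and the first inequality of (4).

Let
$$Q^k=\frac{N}{N-k+1}\,\big|S\setminus(A\cup\{f_1,\dots,f_{k-1}\})\big| .$$
Given the requests and $\mathcal G_t$, the file $f_k$ is uniform on the catalog. Given the requests and $\mathcal H_t^k$, it is uniform on the $N-k+1$ remaining files. The last expectation in (4) therefore equals $(n/N)Z$, where
$$Z=\frac1n\sum_k\mathbb E\sum_t\big[r(S\setminus A)-Q^k\lambda^k\big].$$
Since $N/n\le3$, inequalities (3) and (4) give
$$Z\le3\Delta+O(\sigma),\qquad\Sigma\le8\Delta+O(\sigma).\tag{5}$$

*Step 3: the prices are not too high.* We have
$$\mathrm{Reg}_{\mathcal F}(1_A)=Z+\frac1n\sum_k\mathbb E\sum_t\big[Q^k\lambda^k-r(A\setminus S)\big].\tag{6}$$
Fix $k$, omit it from $s,\pi,\nu$, and put $\xi=Q^k-Q$. Given the requests and $\mathcal G_t$, the variable $\xi$ has mean zero. We may thus subtract $\xi\,r(I)/K$ inside the bracket of (6).

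Next, we replace $r$ by $\nu$ in that bracket. By Lemma 3, this costs $O(\sigma)$. Part (b) applies to $1_{B^k}/|B^k|$ and to $1_I/K$, because $\nu(B^k)\le|B^k|/C$ and $\mu(I)\le K/C$. The bracket becomes
$$\big[Q\pi-\nu(A\setminus S)\big]+\frac\xi K\big[K\pi-\nu(I)\big].\tag{7}$$

Define
$$\Gamma=\max_{|B|=C}\nu(B)-\nu(A),\qquad W=s+2\Gamma+\nu(I)-\nu(J).$$
Exchanging $I$ with $J$ shows that $\nu(J)-\nu(I)\le\Gamma$. Hence $W\ge s+\Gamma+(\nu(I)-\nu(J))^+$.

Let $B=A\setminus S$, so that $|B|=Q$. If $Q\ge K$, the definition of $\pi$ gives $Q\pi-\nu(B)\le s\le W$. If $Q<K$, we use $K\pi\le s+\nu(I)$ to obtain
$$Q\pi-\nu(B)\le s+(\nu(I)-\nu(J))^++\Big[\frac QK\nu(J)-\nu(B)\Big]\le W .$$
The last step exchanges $B$ with the $Q$ best files of $J$.

Furthermore, $K\pi$ is at least the sum of the $K$ smallest entries of $\nu$ on $A$, and this sum is at least $\nu(J)-\Gamma$. Together with $K\pi\le s+\nu(I)$, this gives $|K\pi-\nu(I)|\le W$.

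Hoeffding's inequality for sampling without replacement gives
$$\Pr(|\xi|>K)\le2e^{-K^2/(2C)}\le2T^{-8}.$$
Since (7) is always $O(C^2)$, this event contributes $O(1)$ in total. Outside it, (7) is at most $2W$.

Finally, $\mathbb E\sum_t\Gamma\le\Delta$ by (1). In a flat slot, $\mathbb E[\nu(I)-\nu(J)\mid\mathcal G_t]\le2K\delta=2\varepsilon_m$. Substituting in (6) gives
$$\mathrm{Reg}_{\mathcal F}(1_A)\le Z+2\Sigma+4\Delta+O(\sigma),$$
and (5) concludes the proof. ∎

*Proof of Theorem 2.* Lemmas 4 and 5 give
$$R_m\le23\Delta_m+O(\sigma_m).\tag{8}$$
They also show that the regrets of the watch, learn and test states of layer $m$ sum to at most $69\Delta_m+O(\sigma_m)$.

Let $\tau\ge1/2$ be the probability of a main slot. Since $69\beta_m\le23\tau\omega_m$, the regret of the policy is at most
$$\tau\Big(R_0+23\sum_m\omega_m\Delta_m\Big)+O\Big(\sum_m\beta_m\sigma_m\Big).$$

Sum the inequalities (8) with weights $\omega_m$. Add the inequality $R_{\bar m}\le T$ with the remaining weight $(45/46)^{\bar m}<276\varepsilon^2$. Because $R_m=R_0+\sum_{j\le m}\Delta_j$, the left-hand side equals $R_0+46\sum_m\omega_m\Delta_m$. Therefore
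$$R_0+23\sum_m\omega_m\Delta_m\le O\Big(\sum_m\beta_m\sigma_m+\varepsilon^2T\Big).$$
Since $\varepsilon^2T\le C$, the regret is $O(\sqrt{CT}+C/p)$ in the sampled mode and $O(\sqrt{CT}+N\ell^3)$ in the hit-only mode. ∎

## IV. Lower Bounds

### A. The Cost of Discovering Files

**Theorem 3 (Lower bound, oblivious requests).** $\mathcal R^{\rm obl}\ge\min\{T,C/p,N\}/144$.

*Proof.* Form $C$ disjoint groups of $b=\lfloor N/C\rfloor\ge4$ files, and choose one hidden file uniformly in each group. Each slot requests the hidden file of a uniformly random group. The best static cache never misses. We help the policy by revealing the group after each slot.

A file is *excluded* once it has been stored during a miss in its group. A group is *open* if its hidden file has not been observed and fewer than $b/2$ of its files are excluded. In an open group, the hidden file is conditionally uniform among the files that are not excluded.

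In each slot, the probability of a hit in an open group is thus at most $2/b$. At most one file is excluded per slot in expectation. The expected number of groups that are not open before slot $t$ is consequently at most $(t-1)(p+4/b)$.

As long as $t-1\le C/(4p+16/b)$, the hit probability is at most $1/4+2/b\le3/4$. The claim follows from $b\ge N/(2C)$. ∎

### B. The Cost of Adaptivity

**Theorem 4 (Lower bound, adaptive requests).** Let $T\ge16C$ and
$$H=\big\lfloor\log_2\min\{2/p,\ N/C,\ (T/C)^{1/4}\}\big\rfloor\ge1 .$$
Then $\mathcal R^{\rm ad}\ge\sqrt{CTH}/450$ and $\mathcal R^{\rm obl}\ge\sqrt{CT}/450$.

*Proof.* Arrange $2^HC$ files in $C$ knockout tournaments, with every match decided by an independent fair coin. Let $S$ be the set of champions.

Each of the $H$ tournament rounds is a phase of $L$ slots, where $L$ is the largest multiple of $2^H$ not exceeding $T/H$. Then $L\ge T/(2H)\ge4^HC$. The remaining slots request files of $S$, which cannot decrease the regret.

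Consider the phase in which $kC$ files remain, forming $kC/2$ pairs. Put
$$\alpha=\frac2{kC},\qquad\gamma=\frac k{300}\sqrt{\frac CL}\le\frac14,\qquad n_0=\frac{8L}k .$$
A pair is *fresh* until there have been $n_0$ slots of the phase in which one of its files was stored. Each slot selects a pair uniformly. If the pair is fresh, its winner is requested with probability $1/2+\gamma$, and its loser otherwise. If it is not fresh, the two files are equally likely.

At most $CL/n_0$ pairs, a quarter of the total, cease to be fresh. Each pair contains a champion with probability $2/k$, independently of the play in this phase. The expected number of hits of $S$ in the phase is therefore at least
$$\frac Lk+\frac{3\gamma L}{2k}.\tag{9}$$

Now fix a pair $\{i,j\}$ and the outcomes of all other matches up to this phase. We compare the two possible outcomes of this match. In a slot where the pair is fresh, let $o_i,o_j\in\{p,1\}$ be its observation probabilities.

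The events "$i$ is observed" and "$j$ is observed" contribute at most $16\gamma^2\alpha(o_i+o_j)$ to the $\chi^2$ divergence. The event "nothing is observed" has probability at least $\alpha|o_i-o_j|/4$, so it contributes at most $16\gamma^2\alpha|o_i-o_j|$. No other probability changes.

The Kullback–Leibler divergence in this slot is thus at most $32\gamma^2\alpha\max\{o_i,o_j\}$. Since $p\le2/k$, the divergence over the phase is at most
$$32\gamma^2\alpha(n_0+pL)\le640/300^2 .$$
By Pinsker's inequality, the total variation distance is at most $1/16$.

Let $Y$ be the number of fresh slots in which $i$ is stored, minus the corresponding number for $j$. It is a function of the history, and $|Y|\le n_0$. Averaged over the two outcomes, the pair gives the policy at most $\alpha\gamma n_0/16$ hits beyond the uniform rate. Summing over the pairs, the policy's expected number of hits is at most
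$$\frac Lk+\frac{\gamma L}{2k}.$$

Comparing with (9), each phase has expected regret at least $\gamma L/k=\sqrt{CL}/300$. We sum over the phases and fix the match outcomes by averaging, which proves the first bound.

For the second bound, use a single phase with $k=2$. Then $n_0>L$, every pair stays fresh, and the adversary is oblivious. ∎

### C. Minimax Rates

**Corollary 1 (Sampled misses).** Let $p>0$ and $N\ge4C/p$. Then
$$\mathcal R^{\rm ad}=\Theta\big(\min\{T,\ \sqrt{CT\ln(2/p)}+C/p\}\big).$$
If also $C\ge c_*\ln^5T$, then
$$\mathcal R^{\rm obl}=\Theta\big(\min\{T,\ \sqrt{CT}+C/p\}\big).$$

*Proof.* The upper bounds are Theorems 1 and 2. If $T\le16C/p$, Theorem 3 gives $\Omega(T)$. Otherwise $H=\Omega(\ln(2/p))$, and we combine Theorems 3 and 4. ∎

**Corollary 2 (Hits only).** Let $p=0$ and $CT\ge N^2\ln^6T$. Then $\mathcal R^{\rm ad}=\Theta(\sqrt{CT\ln(N/C)})$. If also $C\ge c_*\ln^5T$, then $\mathcal R^{\rm obl}=\Theta(\sqrt{CT})$.

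*Proof.* The additive terms in Theorems 1 and 2 are $O(\sqrt{CT})$, and $H=\Omega(\ln(N/C))$ in Theorem 4. ∎

**Remark 1.** At $p=\sqrt{C/T}$, the bound $O(\sqrt{CT}/p)$ of [2] is linear in $T$. At the same sampling rate, Theorem 2 gives the full-information order $\sqrt{CT}$, although at most $\sqrt{CT}$ misses are reported in expectation. By Corollary 1, no sampling rate of smaller order achieves this for large catalogs as $T/C\to\infty$.

## V. Conclusion

When hits are observed, sampling the misses adds a term $C/p$ to the optimal regret against oblivious requests. Adaptive requests also multiply the term $\sqrt{CT}$ by $\sqrt{\ln(2/p)}$.

The policy of Theorem 1 is explicit. That of Theorem 2 is obtained through the minimax theorem, and we do not know an efficient implementation. For $C<c_*\ln^5T$ and large catalogs, our oblivious bounds may differ by a factor $O(\sqrt{\ln(2/p)})$. Removing these two limitations is a natural direction for future work.

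## References

[1] Y. Ben Mazziane, F. Faticanti, G. Neglia, and S. Alouf, "No-regret caching with noisy request estimates," arXiv:2309.02055, 2023.

[2] Y. Ben Mazziane, F. Faticanti, S. Alouf, and G. Neglia, "Efficient and optimal no-regret caching under partial observation," arXiv:2503.02758, 2025.

[3] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

[4] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *Proc. ACM Meas. Anal. Comput. Syst.*, 4(2), 2020.

[5] Q. Liu and Y. Zhang, "Learning to caching under the partial-feedback regime," *CNSM*, 2022.

[6] A. Bura et al., "Learning to cache and caching to learn: Regret analysis of caching algorithms," arXiv:2004.00472, 2020.

[7] J. Kwon and V. Perchet, "Gains and losses are fundamentally different in regret minimization: The sparse case," *JMLR*, 17, 2016.

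[8] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," *ALT*, 2018.

[9] Q. Nguyen, S. Ito, J. Komiyama, and N. A. Mehta, "Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching," arXiv:2502.08143, 2025.

[10] J. Qian and C.-Y. Wei, "Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses," arXiv:2602.07418, 2026.

[11] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," arXiv:2609.13547, 2026.

[12] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," arXiv:2303.01673, 2023.

[13] C. Estan and G. Varghese, "New directions in traffic measurement and accounting," *ACM SIGCOMM*, 2002.

[14] S. Agrawal and N. R. Devanur, "Fast algorithms for online stochastic convex programming," *SODA*, 2015.

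[15] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," *COLT*, 2015.

[16] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 17, 2016.

[17] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo, "Online gradient boosting," *NeurIPS*, 2015.
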